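# Which Bows Can Be Learned in Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for causal additive models with hidden variables test whether two regression residuals are independent, so they learn nothing from residuals when all pairs are confounded. We show that additivity of the hidden effects imposes further identities on three or more residuals. We give an exact graphical criterion for these identities, assuming analytic non-cancelling mechanisms and generic noise. When the hidden variables have no parents, this determines which edges can be learned by any method. An edge is recoverable unless one hidden variable is a parent of its head, of all observed ancestors of its tail, and of every variable confounded with those ancestors. In that exceptional case, no test valid for all noise laws has power above its level. In particular, a complete DAG on three or more variables with a separate confounder for each pair is identifiable, together with its mechanisms. For arbitrary hidden structure, we characterize the edges that residual identities and conditional independence can certify.

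## 1 INTRODUCTION

A direct effect and a hidden common cause can produce similar associations. They are especially hard to separate when both act on the same pair, a configuration called a *bow*. Causal additive models (CAMs; Bühlmann et al., 2014) restrict the form of the mechanisms, and a basic question is how much of this ambiguity the restriction removes.

Maeda and Shimizu (2021) determine the relationship between two variables when no unobserved backdoor path (UBP) or unobserved causal path (UCP) joins them. Pham et al. (2026) call such pairs *visible* and use them, with conditional independence, to resolve some bows. They leave open whether further bows can be resolved, and ask for necessary and sufficient conditions.

Their arguments need a visible pair, but a model can be informative without one. Let three variables have a separate hidden confounder for each pair. Any two of their structural residuals are dependent. However, the confounders act additively and none reaches all three, so the characteristic function of the residuals satisfies

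$$\varphi(t_1,t_2,t_3)\,\varphi(t_1,0,0)\,\varphi(0,t_2,0)\,\varphi(0,0,t_3)=\varphi(t_1,t_2,0)\,\varphi(t_1,0,t_3)\,\varphi(0,t_2,t_3).$$

We prove that, generically, only the true regression functions satisfy the identities of this kind.

Our contributions are the following.

- We extend visibility from pairs to sets and prove an exact criterion for every graph. Faithfulness of the residuals is proved rather than assumed (Theorem 1).
- We characterize the edges that these identities certify, and show that conditional independence among the observed variables certifies no others (Theorem 2).
- For parentless hidden variables, we show that every edge is either certified or untestable by any method (Theorem 3). This answers both questions of Pham et al. (2026) for that class.
- We give a consistent search method that needs polynomially many fits when degrees are bounded (Theorem 4).

Section 2 sets up the model, Section 3 states the identifiability results, Section 4 gives the search method, and Section 5 concludes. Related works and proofs are in Appendices A and B.

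## 2 PRELIMINARIES

### 2.1 The causal model

Let $G$ be a finite DAG on $V=X\cup U$, where $X=\{x_1,\dots,x_p\}$ is observed and $U$ is hidden. Each variable satisfies

$$v=\sum_{w\in\mathrm{pa}(v)}f_{vw}(w)+n_v,\tag{1}$$

with independent noises $n_v$. We write $\mathrm{ch}(v)$ for the children of $v$ and $\mathrm{an}(v)$ for its ancestors, including $v$ itself. We identify $x_i$ with its index $i$.

**Assumption 1.** The mechanisms $f_{vw}$ are real analytic on $\mathbb R$ and have at most polynomial growth. For each $w$, no nontrivial linear combination of the functions $f_{vw}$, $v\in\mathrm{ch}(w)$, is affine.

The second condition makes the mechanisms nonlinear and excludes exact cancellation among the effects of one variable.

### 2.2 Regression classes and generic noise

Let $\mathcal F$ be a class of real-analytic functions that contains $0$ and every mechanism between two observed variables. Mechanisms with a hidden endpoint need not lie in $\mathcal F$. We fix the graph and mechanisms and work in either of two settings.

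**(P) Parametric regression.** The class $\mathcal F$ is an increasing countable union of finite-dimensional spaces of functions of polynomial growth, such as all polynomials. Let $q_1,q_2,\dots$ be the unit-variance Gaussian densities with rational means in $[0,1]$. Choose any densities $\rho_v^0$ with all moments finite, and any summable sequence $\eta_m>0$. Give $n_v$ the density proportional to

$$\rho_v^0+\sum_m w_{vm}q_m,$$

where the $w_{vm}$ are independent and uniform on $[0,\eta_m]$. A property is *generic* if it holds with probability one for every such choice. The perturbation is analytic and can be arbitrarily small.

**(N) Nonparametric regression.** The class $\mathcal F$ is a countable union of sets that are compact under locally uniform convergence of functions and first derivatives. An example is the class of all functions with a holomorphic extension of polynomial growth to some strip around $\mathbb R$. A property is *generic* if it holds on a countable intersection of open dense sets of tuples of noise densities, in the $L^1$ topology.

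### 2.3 Split residuals

**Definition 2.1 (Split vector).** Let $Y=(Y_i)_{i\in S}$, $|S|\ge2$, have characteristic function $\varphi$. For $s,t\in\mathbb R^S$, put

$$\Gamma(s,t)=\prod_{\substack{A\subseteq S\\|A|\text{ even}}}\varphi(t_A,s_{S\setminus A})-\prod_{\substack{A\subseteq S\\|A|\text{ odd}}}\varphi(t_A,s_{S\setminus A}).\tag{2}$$

We call $Y$ *split* if $\Gamma\equiv0$.

For two variables, this is independence. For three, taking $s=0$ gives the identity in Section 1.

**Lemma 1.** Suppose that $Y$ is a constant plus a sum of independent random vectors, each having a coordinate that is identically zero. Then $Y$ is split.

Given sets $M_i\subseteq X\setminus\{x_i\}$, a *regression on $M=(M_i)$* is a choice of functions $g_{ij}\in\mathcal F$, with residuals

$$r_i=x_i-\sum_{j\in M_i}g_{ij}(x_j).$$

It need not respect any causal order. The *query* $(S,M)$ *succeeds* if some regression on $M$ makes $(r_i)_{i\in S}$ split. The answer depends only on the law of $X$.

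### 2.4 Visible and invisible sets

A *block system* on $S\subseteq X$ assigns to each $i\in S$ a family of nonempty subsets of $V$, called blocks. Join two blocks when they intersect. The system is *linked* if one connected component contains a block of every $i\in S$.

The *true blocks* of $x_i$ are

$$\mathcal B_i=\{\{x_i\}\}\cup\{\mathrm{an}(u):u\in\mathrm{pa}(x_i)\cap U\}.$$

We obtain $\mathcal B_i(M)$ by adding an *omitted block* $\mathrm{an}(x_j)$ for each observed parent $x_j$ of $x_i$ outside $M_i$.

**Definition 2.2 (Visible set).** A set $S$ is *invisible* if its system of true blocks is linked, and *visible* otherwise.

Singletons are invisible. A pair is invisible exactly when a block of one member meets a block of the other, that is, when a UBP or UCP joins them.

**Example 1.** Take any DAG on $x_1,x_2,x_3$ and add a separate parentless confounder for each pair. All three pairs are invisible, but the triple is visible.

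## 3 IDENTIFYING CAUSAL RELATIONSHIPS FROM VISIBLE SETS

Throughout this section, Assumption 1 holds and the noise is generic in sense (P) or (N).

### 3.1 Utilizing identities among residuals

The first two theorems allow arbitrary hidden structure, including UCPs and edges among hidden variables.

**Theorem 1.** For all $M$ and all $S$ with $|S|\ge2$, the query $(S,M)$ succeeds if and only if $(\mathcal B_i(M))_{i\in S}$ is not linked.

Dropping a parent from a regression adds one block, which suggests the next definition.

**Definition 3.1 (Exposed edge).** An edge $x_j\to x_i$ is *exposed* if the system of some visible set containing $x_i$ becomes linked when $\mathrm{an}(x_j)$ is added to $\mathcal B_i$.

**Theorem 2.**

(a) The graph has an exposed edge $x_j\to x_i$ if and only if, for some $S\ni i$, the query with full regression sets succeeds but fails once $x_j$ is removed from $M_i$.

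(b) Let $x_j\to x_i$ be an edge that is not exposed. Form $G'$ by replacing it with $x_j\to u'\to x_i$, where $u'$ is a new hidden variable. Then generic models on $G$ and $G'$ satisfying Assumption 1 give the same answer to every query. The two graphs also have the same d-separations among observed variables.

Part (a) needs no prior knowledge of the order or the hidden structure. By part (b), no combination of queries and d-separations certifies any further edge. The residual conditions of Maeda and Shimizu (2021) and Pham et al. (2026) are queries with $|S|=2$.

### 3.2 Necessary and sufficient conditions under hidden confounding

Call $G$ *canonical* if its hidden variables have no parents. Their number and their children are unrestricted. For these graphs we can compare the queries with all statistical procedures.

Let $\Lambda_j$ consist of the observed ancestors of $x_j$, including $x_j$, and all observed variables that share a hidden parent with one of them.

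**Definition 3.2 (Sealed pair).** An ordered pair $(j,i)$, $j\ne i$, is *sealed* if $\Lambda_j\cup\{x_i\}\subseteq\mathrm{ch}(u)$ for some $u\in U$.

Fix an edge $x_j\to x_i$. Let $\mathcal K\subseteq\mathcal F$ be compact under locally uniform convergence and contain the true mechanisms between observed variables. Let $H_0$ consist of the laws of $X$ under all models (1) in which

- $x_j$ is not a parent of $x_i$;
- every visible set of $G$ remains visible;
- the mechanisms between observed variables lie in $\mathcal K$.

The graph, the noise laws and the remaining measurable mechanisms are otherwise arbitrary. Some condition like the second is necessary, because one hidden parent of all variables can approximate any density.

**Theorem 3.** Let $G$ be canonical, let $x_j\to x_i$ be an edge, and let $P$ be the law of $X$.

(a) If $(j,i)$ is not sealed, the edge is exposed. There are tests of $H_0$ against $P$ whose error probabilities decay exponentially in the sample size, uniformly over $H_0$.

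(b) If $(j,i)$ is sealed, the edge is not exposed. Moreover, $P$ is a total-variation limit of laws in $H_0$ whose graph is $G$ with this one edge deleted. Hence, at every sample size, every test of $H_0$ has power at $P$ at most its level.

**Remark 1.** The proof of (b) allows any acyclic change to the mechanisms from observed ancestors of $x_j$ into $\mathrm{ch}(u)$. Thus even a strong edge cannot be ruled out in a sealed pair. Part (b) concerns tests valid for all noise laws, and does not exclude identification under extra assumptions on the noise.

**Corollary 3.1.** In a canonical graph, the queries determine the maximal invisible sets and the sealed pairs. For every other ordered pair, they determine whether it is an edge.

**Corollary 3.2.** Let $G$ be canonical. Suppose that, for all $i\ne j$, some maximal invisible set contains $x_j$ but not $x_i$. Then, up to additive constants, the true mechanisms form the only regression that splits every visible set. All interventional distributions on $X$ are therefore identified.

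**Example 2.** Suppose that each hidden variable is a parentless confounder of two variables. An edge $x_j\to x_i$ is sealed exactly when $x_j$ has no observed parent and is confounded with $x_i$ and with nothing else. The standalone bow is of this kind. Every bow not of this kind can be learned.

**Example 3.** In the setting of Example 2, Corollary 3.2 applies whenever no variable is confounded with exactly one other variable. Take a complete DAG on $p\ge3$ variables and confound every pair. There is no visible pair, no d-separation among observed variables, and no instrument. The graph and all mechanisms between observed variables are nevertheless identifiable.

## 4 SEARCH METHOD

Least squares is generally biased in a bow, so we fit regressions by minimizing the violation of (2). Let $\widehat\Gamma$ be (2) computed from the empirical characteristic function of $N$ independent residual vectors. Let $\gamma$ denote standard Gaussian measure.

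We work in setting (P) with a fixed finite basis. The search covers regressions with at most $d$ regressors per variable and coefficients in $[-B,B]$.

**Algorithm 1.** The inputs are a maximal set size $h$ and a threshold $\vartheta$.

1. For each $S$ with $2\le|S|\le h$, compute $T(S)=\min\int|\widehat\Gamma|\,d\gamma$ over the searched regressions.
2. Declare $S$ visible if $T(S)\le\vartheta$.
3. For each such $S$, each $i\in S$ and each $j\ne i$, compute the minimum $T(S,i,j)$ subject to $g_{ij}=0$.
4. Output $x_j\to x_i$ if some $T(S,i,j)>\vartheta$.

Let $\kappa$ be the minimum of $1$ and the positive population values of these statistics.

**Theorem 4.** Suppose that Assumption 1 holds, the noise is generic, and the true regression is among those searched. Let $0<\alpha<1$, $\vartheta=\kappa/2$ and

$$N\ge C\kappa^{-2}\log\frac{2p}{\kappa\alpha}.$$

With probability at least $1-\alpha$, Algorithm 1 returns exactly the visible sets of size at most $h$ and the edges they expose. The constant $C$ depends only on $h,d,B$, the basis size, and a bound on $E|b(x_j)|$ over basis functions $b$. With $\vartheta=N^{-1/4}$, the output is almost surely correct for all large $N$.

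If $G$ is canonical and each hidden variable has at most $k\ge1$ children, then $h=k+1$ finds all exposed edges.

The algorithm solves $p^{O(hd)}$ optimization problems whose dimension does not depend on $p$. For comparison, the worst-case bound for the CAM-UV-X algorithm of Pham et al. (2026) is of order $p^3 4^p$ regressions.

## 5 CONCLUSIONS

Additive hidden effects constrain sets of residuals even when every pair is dependent. In canonical graphs, these constraints recover every edge that a test valid for all noise laws could detect. In general graphs, they give a complete account of the edges certified by residual identities and d-separation.

Three limitations remain. Completeness among all statistical methods is proved only for canonical graphs. The positive results are generic, so they do not cover every prescribed noise law. Finally, we have no general lower bound on $\kappa$, which may shrink with $p$, and we have not evaluated the algorithm empirically.

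## APPENDIX A: RELATED WORKS

The closest works are Maeda and Shimizu (2021) and Pham et al. (2026). The idea of detecting a parent by removing it from a regression is theirs. Ashman et al. (2023) identify nonlinear models with pairwise confounders when there are no bows. Li et al. (2024) use jointly Gaussian errors and a growth condition, and Zou et al. (2026) use heteroscedasticity.

In linear models, Wang and Drton (2023) learn bow-free graphs. Liu et al. (2021) then find common hidden causes from joint cumulants of residuals, using the multi-trek rule of Robeva and Seby (2021). This is the closest use of constraints on several residuals, but it takes place after the directed edges have been found. Tramontano et al. (2024) characterize identifiable linear effects under general confounding. Their criterion identifies no effect when all pairs are confounded. Salehkaleybar et al. (2020), Dai et al. (2026) and Cai and Hara (2026) allow bows when all effects, observed and hidden, are linear.

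The factorization behind (2) is classical. Kagan (1988) studied characteristic functions that factor into functions of fewer arguments, and proved a Darmois–Skitovich theorem for linear forms with this property. See also Mao et al. (2004). Evans (2016) showed that a joint confounder differs from several pairwise ones.

Our dimension count follows the strategy of Sauer et al. (1991), and Boeken et al. (2024) study topological genericity of faithfulness. Deriving untestability from a total-variation closure goes back to Bahadur and Savage (1956).

## APPENDIX B: PROOFS

We repeatedly use the following fact. A nonzero real-analytic function on $\mathbb R^m$ has a Lebesgue-null zero set, so finitely many such functions are simultaneously nonzero on a dense set.

### B.1 Proof of Lemma 1

Since $|S|\ge2$, a constant vector is itself a sum of vectors with a zero coordinate. Characteristic functions multiply under independent sums, so it suffices to treat a single vector with $Y_l=0$. Adding or removing $l$ pairs the even sets $A$ with the odd ones and leaves $\varphi(t_A,s_{S\setminus A})$ unchanged. ∎

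### B.2 Proof of Theorem 1

**Sufficiency.** Suppose that the system is not linked. Take $g_{ij}=f_{ij}$ for the parents in $M_i$ and $g_{ij}=0$ otherwise. Then

$$r_i=n_i+\sum_{w\in\mathrm{pa}(x_i)\setminus M_i}f_{iw}(w).$$

Each term is a function of the noises in one block. Grouping terms by components gives independent vectors, each with a zero coordinate, and Lemma 1 applies. This direction holds for all noises and measurable mechanisms.

**Necessity.** Regard the residuals as an analytic map $\Psi:\mathbb R^V\to\mathbb R^S$ of the noises. Its *interaction graph* joins distinct $k,l\in V$ when $\partial_k\partial_l\Psi\not\equiv0$. Call $\Psi$ *entangled* if this graph has a component $C$ such that every $\Psi_i$ depends on some noise in $C$. Necessity follows from Lemma 2 and Proposition 1 below.

**Lemma 2.** Consider any regression on $M$ and any block of $\mathcal B_i(M)$. The residual $r_i$ depends on every noise in that block, and the block lies in one component of the interaction graph of $r_i$. Consequently, if the system is linked, $\Psi$ is entangled.

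*Proof.* We first show that $\partial v/\partial n_k\not\equiv0$ for $k\in\mathrm{an}(v)$. This is clear for $k=v$. Otherwise, the derivative is the sum, over directed paths $k=w_0\to\dots\to w_m=v$, of $\prod_l f'_{w_{l+1}w_l}(w_l)$.

The map from noises to variables is an analytic diffeomorphism, so we may treat the variables as free coordinates. Differentiate once in each interior vertex of a longest path. Every other path is annihilated. What remains is a product of first and second derivatives of non-affine analytic functions, which is nonzero.

Next write $r_i=\sum_v a_v(v)$, where $a_i$ is the identity, $a_j=-g_{ij}$ for $j\in M_i$, and $a_v=0$ otherwise. In reverse topological order, define

$$b_v=a_v+\sum_{c\in\mathrm{ch}(v)}\lambda_c f_{cv}.$$

If $b_v$ is affine, let $\lambda_v$ be its slope. Otherwise set $\lambda_v=0$ and put $v$ in a set $W$. Substituting (1) at each affine step gives

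$$r_i=\text{const}+\sum_{v\in W}b_v(v)+\sum_v\lambda_v n_v.\tag{3}$$

Let $v\in W$ have no proper descendant in $W$. Then $\partial_v r_i=b_v'(v)$, so

$$\partial_k\partial_v r_i=b_v''(v)\,\frac{\partial v}{\partial n_k}\not\equiv0\qquad(k\in\mathrm{an}(v)).$$

Every element of $W$ is an ancestor of such a $v$. Hence the conclusion holds for every subset of $\mathrm{an}(w)$ with $w\in W$.

If $x_i$ is an ancestor of an element of $W$, this covers all its blocks. Otherwise $b_i$ is affine, and Assumption 1 forces $\lambda_c=0$ for every child $c$ of $x_i$. Thus $\lambda_i=1$ and $\partial_i r_i=1$, which covers the block $\{x_i\}$. For a parent $w\notin M_i$, the function $b_w$ is a linear combination of the $f_{cw}$ in which $f_{iw}$ has coefficient one. Assumption 1 gives $w\in W$, which covers $\mathrm{an}(w)$.

Finally, a connected family of blocks lies in one component of the interaction graph of $\Psi$. ∎

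For the next two lemmas, let $\Psi$ be entangled and let $K$ be the set of noises on which it depends. For finite complex measures $(\mu_k)_{k\in K}$, define $\Gamma$ by (2) with

$$\varphi(z)=\int e^{\mathrm i z\cdot\Psi}\,d\bigotimes_k\mu_k.$$

It is homogeneous of degree $q=2^{|S|-1}$ in each $\mu_k$.

**Lemma 3.** There are measures $\mu_k=\delta_{a_k}+\omega_k\delta_{b_k}$, with $\omega_k\ge0$, for which $\Gamma\not\equiv0$.

*Proof.* Suppose not. Let $C$ be a component witnessing entanglement, and set $\omega_k=0$ outside $C$. For $A\subseteq C$, put $y_A=\Psi(b_A,a_{K\setminus A})-\Psi(a)$.

Continue (2) analytically to moment generating functions, take logarithms, and apply $\partial^S=\prod_{i\in S}\partial/\partial t_i$. Only the factor indexed by $S$ survives. Since $\partial^S$ annihilates linear functions,

$$\partial^S\log\sum_{A\subseteq C}\Big(\prod_{k\in A}\omega_k\Big)e^{t\cdot y_A}=0.$$

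The Taylor coefficient of $\prod_{k\in C}\omega_k$ gives

$$\partial^S\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\,\exp\Big(t\cdot\sum_{A\in\pi}y_A\Big)=0,\tag{4}$$

where $\pi$ ranges over the partitions of $C$.

Each coordinate of $y_C$ is a nonzero analytic function of $(a,b)$. If $\pi$ has at least two parts, some interacting $k,l$ lie in different parts. The operator $\partial_{b_k}\partial_{b_l}$ then annihilates $\sum_{A\in\pi}y_A$ but not $y_C$.

We can therefore choose $(a,b)$ so that $y_C$ has no zero coordinate and differs from every other exponent in (4). Distinct exponentials are linearly independent, so (4) fails. ∎

Lemma 3 treats one regression. To treat a continuum of regressions at once, we need the exceptional noise laws to have arbitrarily large codimension.

**Lemma 4.** For every $D\ge1$, there are finitely supported measures $\nu_{ke}$, $k\in K$, $0\le e\le D$, with the following property. For every nonzero $\alpha\in\mathbb C^{D+1}$, the measures $\mu_k=\sum_e\alpha_e\nu_{ke}$ give $\Gamma\not\equiv0$.

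*Proof.* The function $\prod_{k\in K}\tau\cdot\partial_k\Psi(n)$ is analytic and nonzero in $(\tau,n)$. Hence, for some $\tau$, the function $H=\tau\cdot\Psi$ has nonvanishing partial derivatives on an open box.

In the $k$th side of the box, choose distinct points $c_{k0},\dots,c_{kD}$, ordered so that $H$ increases with the index. Let $\Delta>0$ be the smallest increase of $H$ when one index is raised on this grid. Choose neighborhoods of the points so small that, on each product of them, $H$ differs from its grid value by less than $\Delta/(2q)$.

Fix weights $\omega$ and a pair $(s,t)$ for which Lemma 3 gives $\Gamma(s,t)\ne0$. This value is analytic in the positions of the atoms, so it is nonzero somewhere in every open set of positions. For each $e$, we can therefore choose measures $\nu_{ke}$ in the neighborhoods of the $c_{ke}$ whose function (2), denoted $\Gamma_e$, is nonzero.

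Given $\alpha$, let $e$ be the largest index with $\alpha_e\ne0$, and put $H_e=H((c_{ke})_k)$. Expand $\Gamma$ into multiples of $e^{\mathrm i(s\cdot y+t\cdot y')}$. Each term comes from $q$ atoms $n^{(1)},\dots,n^{(q)}$ of the product measure and satisfies

$$\tau\cdot(y+y')=\sum_{l=1}^q H(n^{(l)}).$$

This sum exceeds $qH_e-\Delta/2$ if all $q$ atoms come from $\bigotimes_k\nu_{ke}$, and is below that number otherwise. The two groups of terms therefore share no frequency. The first group sums to $\alpha_e^{q|K|}\Gamma_e\not\equiv0$. ∎

**Proposition 1.** For generic noise, no regression with an entangled residual map has split residuals.

*Proof in setting (P).* We use two standard facts.

- **(F1)** A complex algebraic cone in $\mathbb C^m$ that meets a $(D+1)$-dimensional linear subspace only at $0$ has dimension at most $m-D-1$ (Hartshorne, 1977, Theorem I.7.2).
- **(F2)** A semialgebraic set of pairs $(c,w)$ whose fibers over $c$ have dimension at most $a$ is a finite union of images of $C^1$ maps $(c,y)\mapsto(c,w(c,y))$ on $Q\times(0,1)^{a'}$. Here $Q$ is a $C^1$ submanifold and $a'\le a$. This follows from $C^1$ cell decomposition (van den Dries, 1998, Chapter 7).

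By countability, we may fix $S$, $K$ and one finite-dimensional regression space. The residual maps $\Psi_\theta$ are then affine in $\theta\in\mathbb R^D$ for some $D\ge1$. Let $\Theta$ be the Borel set of parameters for which $\Psi_\theta$ is entangled and depends exactly on the noises in $K$.

*Step 1: a finite system of equations.* Fix $\theta_0\in\Theta$ and apply Lemma 4. By compactness of the unit sphere, finitely many of the homogeneous polynomials $\alpha\mapsto\Gamma(s,t)$ already have no common nonzero root. This property survives small changes in their coefficients.

Those coefficients are polynomials in integrals of bounded continuous functions against products of the $\nu_{ke}$. We may therefore mollify the $\nu_{ke}$ and then approximate them in $L^1$.

The span of the $q_m$ is dense in $L^1$. Indeed, if a bounded function annihilates every $q_m$, its Gaussian convolution is entire and vanishes on $[0,1]$, so the function is zero almost everywhere.

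We may thus take each $\nu_{ke}$ in the span of $q_1,\dots,q_L$ for some $L$. By continuity, the property persists on a neighborhood $O$ of $\theta_0$ in $\Theta$. Countably many such neighborhoods cover $\Theta$, so it suffices to treat one.

*Step 2: codimension for a fixed regression.* Condition on the weights with $m>L$, and put $\bar\rho_k=\rho_k^0+\sum_{m>L}w_{km}q_m$. Consider the finite system from Step 1 for the measures

$$w_{k0}\bar\rho_k+\sum_{m=1}^L w_{km}q_m,$$

with complex unknowns $w$. For $\theta\in O$, its solutions form a cone in $\mathbb C^{(L+1)|K|}$.

Step 1 gives a linear map $\alpha\mapsto w$ that sends every nonzero $\alpha$ outside this cone. In particular, the map is injective. By (F1), the cone has codimension at least $D+1$.

The cone is invariant under rescaling the weights of each $k$ separately. Hence its slice $\{w_{k0}=1\text{ for all }k\}$ has dimension at most $a=L|K|-D-1$. The same bound holds for the real points of the slice.

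*Step 3: the union over regressions.* The coefficient vector $c(\theta)$ of the system is Lipschitz on $O$. This is because $|\Psi_\theta-\Psi_{\theta'}|$ is at most $|\theta-\theta'|$ times a polynomial in the noises, and all the densities involved have finite moments.

Apply (F2) to the semialgebraic set of pairs $(c,w)$ such that $w$ is a real solution of the system with coefficients $c$, and that system's real solution set has dimension at most $a$. It follows that the union of the solution sets over $\theta\in O$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{D+a}$.

Since $D+a<L|K|$, this union is Lebesgue-null. The exceptional event is a projection of a Borel set, and so is measurable in the completed probability space. Fubini's theorem finishes the proof. ∎

*Proof in setting (N).* Fix $S$ and $K$. The residual maps that depend only on the noises in $K$ form a countable union of compact sets in the local $C^1$ topology.

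Let $\Psi_0$ be an entangled map in one of these sets that depends on all the noises in $K$. By Lemma 3 and analyticity, we can choose $a,b,\omega,s,t$ such that $\Gamma(s,t)\ne0$ and every $\partial_k\Psi_0$, $k\in K$, is nonzero at every point of $\prod_k\{a_k,b_k\}$. These conditions persist on a compact relative neighborhood $\mathcal N$ of $\Psi_0$. Countably many such neighborhoods cover the entangled maps, so it suffices to treat one.

Let $\mathcal U$ be the set of noise laws under which no $\Psi\in\mathcal N$ is split. It is weakly open, because $\mathcal N$ is compact and splitting is preserved when the laws converge weakly and the maps converge locally uniformly.

To prove density, start from densities $\rho_k$ and put

$$\mu_k=\rho_k+\alpha_k\delta_{a_k}+\beta_k\delta_{b_k},$$

with small positive weights that are algebraically independent over $\mathbb Q$. Suppose that $\Gamma\equiv0$ for some $\Psi\in\mathcal N$, and expand the product measure.

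Every term containing a density has an atomless image under $\Psi$. Indeed, with the other coordinates fixed at atoms, $\Psi$ is analytic and nonconstant in the coordinates that carry densities. Thus the atomic part of the image measure comes only from $\bigotimes_k(\alpha_k\delta_{a_k}+\beta_k\delta_{b_k})$.

The equation $\Gamma\equiv0$ equates two convolution products on $\mathbb R^S\times\mathbb R^S$. Their factors are injective linear images of that image measure. Taking atomic parts respects convolution, so $\Gamma\equiv0$ also holds for the two-point measures.

The mass of each atom in this last identity is an integer polynomial in $(\alpha,\beta)$. By algebraic independence, all these polynomials vanish identically. Substituting the weights $(1,\omega_k)$ contradicts the choice of $\mathcal N$.

Hence the normalized $\mu_k$ lie in $\mathcal U$. So do their slight mollifications, which are close to the $\rho_k$ in $L^1$. Therefore $\mathcal U$ is open and dense among densities. ∎

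### B.3 Proof of Theorem 2

**(a)** Removing $x_j$ from the full set $M_i$ adds the block $\mathrm{an}(x_j)$ if $x_j$ is a parent of $x_i$, and adds nothing otherwise. Apply Theorem 1.

**(b)** Subdividing an edge with a hidden vertex preserves d-separation among observed variables. In $G'$, every block containing $u'$ also contains $x_j$, so $u'$ creates no new intersections. The only possible change to a block system is therefore the addition of $\mathrm{an}(x_j)$ as a block of $i$.

Let $\Sigma$ be the system of a query $(S,M)$ in $G$ with $i\in S$. Suppose that after this addition, the component of the new block contains a block of every member of $S$. We must show that $\Sigma$ is already linked.

Each omitted block is the union of the true blocks of its observed members. To see this, follow a path from any hidden member toward the omitted parent until the first observed vertex.

Let $S^+$ consist of $S$ and the observed members of the omitted blocks of $\Sigma$. Let $\mathcal C$ be the component of $\mathrm{an}(x_j)$ in the family formed by this block and the true blocks of $S^+$. Let $S'$ consist of $i$ and the members of $S^+$ with a true block in $\mathcal C$.

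The true system on $S'$ is linked once $\mathrm{an}(x_j)$ is added to $\mathcal B_i$. Since the edge is not exposed, it is linked without that block, by some component $\mathcal D$. Every block of $\mathcal D$ is contained in a block of $\Sigma$, so one component $\mathcal E$ of $\Sigma$ covers $\bigcup\mathcal D$. Thus $\mathcal E$ contains a block of each member of $S\cap S'$, and every omitted block that has an observed member in $S'$.

Now take $l\in S\setminus S'$ and a chain of blocks of $\Sigma$ leading from $\mathrm{an}(x_j)$ to a block of $l$. The chain contains an omitted block, since otherwise $l\in S'$. Its first omitted block meets a block of $\mathcal C$, and therefore has an observed member in $S'$. That block and the rest of the chain lie in $\mathcal E$. Hence $\mathcal E$ links $S$. ∎

### B.4 Proof of Theorem 3

In a canonical graph all true blocks are singletons. A set of at least two variables is therefore invisible exactly when it lies in some $\mathrm{ch}(u)$.

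The variables with a true block inside $\mathrm{an}(x_j)$ are exactly those in $\Lambda_j$. So a visible set $S\ni i$ becomes linked on adding $\mathrm{an}(x_j)$ exactly when $S\subseteq\Lambda_j\cup\{x_i\}$. Such a set exists exactly when $\Lambda_j\cup\{x_i\}$ is visible. Thus an edge is exposed if and only if it is not sealed.

**(a)** Let $S$ expose the edge, and suppose that laws $P_m\in H_0$ converge weakly to $P$. Under $P_m$, the model's own regression has $g_{ij}=0$ and splits $S$, by the sufficiency part of Theorem 1.

Along a subsequence, these regressions converge locally uniformly in $\mathcal K\cup\{0\}$. The limit has $g_{ij}=0$ and splits $S$ under $P$, contradicting Theorem 1.

Hence some weak neighborhood of $P$ misses $H_0$. We may take it to be defined by the expectations of finitely many bounded continuous functions. Comparing their sample means with their expectations under $P$ gives the required tests, by Hoeffding's inequality.

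**(b)** Let $u$ seal the pair and put $J=\mathrm{an}(x_j)\cup\{u\}$. Delete the edge, or make any change allowed in Remark 1. Let $r$ be the residual vector of $X\sim P$ under the modified mechanisms. Then

$$r_l=\xi_l+\sum_{w\in(\mathrm{pa}(x_l)\cap U)\setminus J}f_{lw}(w)+n_l\mathbf 1\{x_l\notin J\},$$

where $\xi$ is a function of the noises in $J$. Because the pair is sealed, $\xi_l=0$ outside $\mathrm{ch}(u)$.

The map $x\mapsto r$ is a volume-preserving triangular bijection, so $r$ has a density. For an independent standard Gaussian vector $Z$, it follows that $r+\sigma Z\to r$ in total variation as $\sigma\to0$.

Fix $\sigma>0$ and construct a model on the modified graph as follows.

- Give $x_l$ the noise $n_l\mathbf 1\{x_l\notin J\}+\sigma Z_l$.
- Make $u$ standard Gaussian. Some Borel function of $u$ has the law of $(\xi_l)_{l\in\mathrm{ch}(u)}$. Approximate that function in probability by polynomials, and use them as the mechanisms of $u$. Adding small monomials of distinct high degrees ensures the independence condition of Assumption 1.
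- Multiply the mechanisms of the other hidden variables in $J$ by a small positive number.

As these approximations improve, the new residual vector without the term $\sigma Z$ converges in distribution to $r$. With that term, it converges to $r+\sigma Z$ in total variation. Letting $\sigma\to0$ and applying the inverse of $x\mapsto r$ gives observed laws that converge to $P$ in total variation.

When the change is the deletion of the edge, these laws belong to $H_0$, because the hidden graph is unchanged. Their $N$-fold products also converge. The rejection probability of any test at $P$ is therefore at most its supremum over $H_0$. ∎

### B.5 Proof of Corollary 3.1

Theorems 1 and 2 determine the invisible sets and the exposed edges. We claim that $(j,i)$ is sealed if and only if the following all hold: exactly one maximal invisible set $F$ contains $x_j$, this set contains $x_i$, and no exposed edge enters $x_j$.

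The set $\Lambda_j$ is the union of the maximal invisible sets containing $x_j$ and the sets $\Lambda_l$ for the observed parents $x_l$ of $x_j$. Suppose that $\Lambda_j\cup\{x_i\}$ lies in a maximal invisible set $F$. Then $F$ is the only maximal invisible set containing $x_j$, and each edge $x_l\to x_j$ is sealed.

Conversely, suppose that the three conditions hold. Each $\Lambda_l\cup\{x_j\}$ lies in a maximal invisible set, which must be $F$. Hence $\Lambda_j\cup\{x_i\}\subseteq F$, proving the claim.

By Theorem 3, an unsealed pair is an edge exactly when it is an exposed edge. ∎

### B.6 Proof of Corollary 3.2

The true regression splits every visible set. Consider any regression that does so, and write $r_i$ in the form (3).

Suppose that some $j\ne i$ has $x_j\in W$ or $\lambda_j\ne0$. Then $r_i$ depends on $n_j$ and on every hidden parent of $x_j$. If $x_j$ is an ancestor of an element of $W$, this was shown in Lemma 2. Otherwise $\partial_jr_i=\lambda_j\ne0$, and Assumption 1 puts every hidden parent of $x_j$ in $W$.

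Choose a maximal invisible set $F$ that contains $x_j$ but not $x_i$. Then $F\cup\{x_i\}$ is visible. If $F=\{x_j\}$, both residuals on this set depend on $n_j$. Otherwise $F=\mathrm{ch}(u)$ for some $u$, and all residuals on the set depend on $n_u$. In both cases we have used Lemma 2 for the members of $F$. The residual map is entangled, contradicting Proposition 1.

No such $j$ exists, so (3) reduces to

$$r_i=\text{const}+n_i+\sum_{u\in\mathrm{pa}(x_i)\cap U}f_{iu}(u).$$

Thus $\sum_j(f_{ij}-g_{ij})(x_j)$ is constant on $\mathbb R^p$, where $f_{ij}=0$ for non-edges. Each summand is therefore constant.

The mechanisms and the joint law of the residuals are now determined, up to constants that cancel. In a canonical graph, interventions on $X$ do not affect the hidden variables or the noises. These objects therefore determine every interventional distribution. ∎

### B.7 Proof of Theorem 4

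The population minima are attained, by compactness and continuity. A minimum is zero exactly when a searched regression is split. The regressions used for sufficiency in Theorem 1 are searched, so Theorems 1 and 2 give the correct output whenever all statistics have error below $\kappa/2$.

Characteristic functions have modulus at most one, and each argument $(t_A,s_{S\setminus A})$ is standard Gaussian under $\gamma$. Hence the error of any statistic is at most $2^h$ times the largest value of

$$R=\sup_\theta\int|\widehat\varphi_\theta-\varphi_\theta|\,d\gamma$$

over the choices of $S$ and regressors. There are at most $(p+1)^{h(d+1)}$ such choices.

For fixed $\theta$, the integral has mean at most $N^{-1/2}$ and changes by at most $2/N$ when one observation changes. McDiarmid's inequality therefore gives it a sub-Gaussian upper tail. It is also Lipschitz in $\theta$, with a constant whose mean is bounded in terms of the quantities in the theorem. A net of mesh $1/N$ then gives $ER\le C'\sqrt{\log N/N}$.

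Applying McDiarmid's inequality to $R$ itself gives

$$\Pr(R>ER+y)\le e^{-Ny^2/2}.$$

A union bound proves the sample-size statement. Taking $y=2^{-h-1}N^{-1/4}$ and applying the Borel–Cantelli lemma proves the almost-sure statement.

Finally, let $G$ be canonical and let $x_j\to x_i$ be exposed. If $\Lambda_j\cup\{x_i\}$ has at most $k+1$ elements, it exposes the edge. Otherwise, any of its subsets of size $k+1$ containing $x_i$ is visible and exposes the edge. ∎
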